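# CRITICAL DIMENSIONS FOR STABLE STATES WHEN CONTROLS ACT AS NONSYMMETRIC COEFFICIENTS OF A SEMILINEAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear equation in divergence form whose coefficient matrix is a control. The matrix is bounded, measurable and uniformly elliptic, but need not be symmetric. For nonnegative, nondecreasing, convex nonlinearities, we prove that stable solutions satisfy an interior Hölder estimate in dimensions $n\le4$ and an interior energy estimate in dimensions $n\le 6$, with constants independent of the nonlinearity. Both ranges are sharp. For the exponential nonlinearity, in Lipschitz domains of dimension $n\le4$, we deduce a global bound for the stable states and the existence of optimal controls for feasible problems with $H$-closed control sets. The examples show that, in a suitable smooth domain, an incompressible drift of size $O(1/|x|)$ makes the extremal solution of the Gelfand problem unbounded already in dimension five.

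## 1. Introduction and statement of the problem

This paper deals with pointwise bounds for the states of a semilinear equation which is controlled through its leading coefficient. Let $D\subset\mathbb R^n$ be a bounded domain and let $h\in L^2(D)$. We look for
$$\inf \mathcal J(y),\qquad \mathcal J(y)=\int_D (y-h)^2\,dx,$$
where $y$ is a stable state of the equation
$$Ly+\theta(y)=0\ \text{ in } D,\qquad y=0\ \text{ on }\partial D,\qquad L:=\operatorname{div}\big(u(x)^{-1}\nabla\,\cdot\,\big). \tag{1}$$
We call this problem $\mathbf P_\theta$. The control $u$ runs over a subset $\Sigma_{ad}$ of the class $M(\omega,\Omega)$ of measurable matrix functions such that
$$u(x)\xi\cdot\xi\ge\omega|\xi|^2,\qquad u(x)^{-1}\xi\cdot\xi\ge\Omega^{-1}|\xi|^2\qquad\forall\xi\in\mathbb R^n,$$
where $0<\omega\le\Omega$. For scalar controls this means $\omega\le u\le\Omega$. Symmetry is not required. If $u^{-1}=I+S$ with $S$ skew, then $L=\Delta+b\cdot\nabla$, where $b_j=\sum_i\partial_iS_{ij}$ is divergence free. Thus the controls include the stirring of a reacting medium by an incompressible flow.

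The function $\theta\in C^1([0,\infty))$ is nondecreasing and convex, with
$$\theta(0)>0,\qquad \theta(t)/t\to\infty\quad(t\to\infty). \tag{2}$$
A *state* is a nonnegative weak solution $y\in H^1_0(D)\cap L^\infty(D)$ of (1). It is *stable* if there is a positive continuous function $\Phi\in H^1_{loc}(D)$ with
$$-L\Phi\ge\theta'(y)\Phi. \tag{3}$$

Our main question is whether stability alone enforces a constraint $0\le y\le a$, with $a$ independent of the control. The answer is as follows.

* For $n\le4$, such a bound holds on each compact subset of $D$. It holds in all of $D$ if $D$ is Lipschitz and $\theta'$ is comparable to $\theta$. For every $n\ge5$ it can fail at an interior point, even for $\theta(t)=e^t$.
* For $n\ge5$ and $\theta(t)=(1+t)^p$, the interior bound holds for all $D,\omega,\Omega$ if and only if $p\le (n-2)/(n-4)$.
* The stable states are bounded in $H^1_{loc}(D)$, for all $D,\omega,\Omega,\theta$, if and only if $n\le6$.
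* For $\theta(t)=(1+t)^3$ the bound can fail at the boundary of an analytic plane domain.

The counterexamples use a large skew part and specially chosen smooth domains. We make no claim of sharpness for symmetric controls.

Our starting point is the paper of Akkouchi, Bounabat and Goebel [1] on the equation $(y'/u)'+\theta(y)=0$. There, smallness conditions on $\Omega\theta$ and $\Omega\theta'$ make the constraint $0\le y\le a$ automatic, and they also make the state stable. Once smallness is dropped, one meets the questions of Brezis [3] and of Brezis and Vázquez [5]: is the extremal solution, which is the endpoint of the stable branch, bounded, and does it have finite energy? For the Laplacian in smooth domains, Cabré, Figalli, Ros-Oton and Serra [6] proved boundedness for $n\le9$, which is sharp by [13], and finite energy for every $n$. Erneta [9] obtained the corresponding interior estimates for Lipschitz coefficients and bounded drifts. Problems with advection were studied earlier in [2] and [8]. For *symmetric* measurable coefficients, Nedev's argument [16] gives boundedness for $n\le3$, and Cabré, Sanchón and Spruck [7] reach $n\le5$ or $n\le6$ under additional conditions on $\theta'$.

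These regularity proofs rest on a quadratic form of the stability condition, which is not available for nonsymmetric measurable coefficients. We compare $\theta(y)$ with $\Phi$ pointwise instead. We keep from [16] and [7] the observation that $\theta(y)$ is a subsolution of the linearized equation.

## 2. Interior estimates for stable solutions of the state equation

This section is local and does not use (2). Here $\theta$ is any nonnegative, nondecreasing, convex $C^1$ function on $\mathbb R$ or on $[0,\infty)$. A *solution* is a locally bounded function $y\in H^1_{loc}$ with $Ly+\theta(y)=0$. It is continuous by De Giorgi's theorem, and it is stable if (3) holds. We write
$$v:=\theta(y),\qquad V:=\theta'(y).$$
The mean of $z$ over a ball $B$ is denoted by $\langle z\rangle_B$. Constants depend only on $n,\omega,\Omega$ unless otherwise stated. We assume $n\ge3$ in the proofs, since lower dimensions reduce to $n=3$ by adding dummy variables.

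### Linear estimates

We use three classical facts, none of which requires symmetry; see [10, Chapter 8], [12, Chapter 4] and the Green function bounds of [11]. In all of them $z\in H^1_{loc}$ is continuous and nonnegative.

**(A)** If $-Lz\ge g\ge0$ in $B_{2r}$ and $0<s<n/(n-2)$, then
$$\langle z^s\rangle_{B_r}^{1/s}\le C(s)\inf_{B_r}z,\qquad r^2\langle g\rangle_{B_r}\le C\inf_{B_r}z .$$

**(B)** If $-Lz\le g$ in $B_r(x_0)$, with $g\ge0$ bounded, then
$$z(x_0)\le C\langle z\rangle_{B_r(x_0)}+C\sum_{k\ge0}(2^{-k}r)^2\langle g\rangle_{B_{2^{-k}r}(x_0)} .$$

**(C)** If $-Lz\le cz$ in $B_r$, and $r^2\langle |c|^s\rangle_{B_r}^{1/s}\le N$ for some $s>n/2$, then $\sup_{B_{r/2}}z\le C(s,N)\langle z\rangle_{B_r}$.

If (3) holds in $B_{2r}$, then (A) with $z=\Phi$ and $g=V\Phi$ gives
$$r^2\langle V\rangle_{B_r}\le C. \tag{4}$$
For every convex $C^1$ function $F$ we also have, in the weak sense,
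$$-LF(y)\le F'(y)\,v. \tag{5}$$
For smooth $F$ this is the chain rule, because $u^{-1}\nabla y\cdot\nabla y\ge0$. The general case follows by mollification. In particular $-Lv\le Vv$.

### Comparison with the linearized equation

The next lemma is the central step. It says that a supersolution of the linearized equation which lies above $v$ cannot nearly touch $v$ at a point where it is much larger than its infimum nearby.

**Lemma 2.1.** *There are $\delta,\varepsilon\in(0,\frac12)$, depending only on $n,\omega,\Omega$, with the following property. Let $y$ be a solution in $B_{2R}(x_0)$. Let $U\in H^1_{loc}$ be positive and continuous, with $-LU\ge VU$ and $v\le U$ in this ball. If*
$$\inf_{B_R(x_0)}U\le\delta\,U(x_0),$$
*then $v(x_0)\le(1-\varepsilon)U(x_0)$.*

*Proof.* Replacing $y,U,\theta$ by $y/c,\ U/c,\ \theta(c\,\cdot)/c$, we may assume $U(x_0)=1$. Decreasing $R$, we may assume $\inf_{B_R(x_0)}U=\delta$. The function $w:=U-v$ is nonnegative and satisfies $-Lw\ge Vw\ge0$. Suppose that $w(x_0)<\varepsilon$. For $k\ge-1$ put
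$$r_k:=2^{-k}R,\qquad B^k:=B_{r_k}(x_0),\qquad w_k:=\inf_{B^k}w .$$
The sequence $(w_k)$ is nondecreasing and lies in $[0,\varepsilon)$. By (A), for $k\ge0$,
$$\langle v\rangle_{B^k}\le\langle U\rangle_{B^k}\le C\min\{1,2^{nk}\delta\},\qquad \langle w\rangle_{B^k}\le C\varepsilon. \tag{6}$$
We shall take $\varepsilon/\delta$ small. Since $U\ge\delta$ in $B^0$, Chebyshev's inequality then shows that
$$v\ge\delta/2\quad\text{on at least three quarters of each }B^k,\quad k\ge0. \tag{7}$$

Let $s_k\ge0$ be a median of $V$ on $B^k$, so that each of the sets $\{V\le s_k\}$ and $\{V\ge s_k\}$ fills at least half of $B^k$. Let $F_k$ be the function which equals $\theta$ on the nonempty interval $\{\theta'\le s_k\}$ and has derivative $\min\{\theta',s_k\}$. It is convex and $F_k\le\theta$. Consider
$$z_k:=U-F_k(y)-w_{k-1}.$$
In $B^{k-1}$ we have $z_k\ge w-w_{k-1}\ge0$ and, by (5),
$$-Lz_k\ge VU-\min\{V,s_k\}\,v\ge(V-s_k)_+\,v .$$
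Moreover $z_k=w-w_{k-1}$ on at least half of $B^k$. Applying (A) first to $z_k$ and then to $w-w_{k-1}$, we get
$$e_k:=r_k^2\big\langle (V-s_k)_+v\big\rangle_{B^k}\le C\inf_{B^k}z_k\le C\langle w-w_{k-1}\rangle_{B^k}\le C(w_k-w_{k-1}).$$
The right-hand sides telescope, and therefore
$$\sum_{k\ge0}e_k\le C\varepsilon. \tag{8}$$

By (7), the inequalities $V\ge s_{k+1}$ and $v\ge\delta/2$ hold together on at least a quarter of $B^{k+1}$. Hence $r_k^2(s_{k+1}-s_k)_+\le Ce_k/\delta$, which gives
$$r_{k+1}^2s_{k+1}\le\tfrac14r_k^2s_k+Ce_k/\delta .$$
By (4) we have $r_0^2s_0\le C$. Iterating and using (8), we obtain for every $j\ge0$
$$\sum_{k\ge j}r_k^2s_k\le C4^{-j}+C\varepsilon/\delta. \tag{9}$$

Now apply (B) to $v$ in $B^j$, with $g=Vv$. On $B^k$ use $Vv\le s_kv+(V-s_k)_+v$. From (6), (8) and (9) we find
$$\tfrac12<v(x_0)\le C\big(2^{nj}\delta+4^{-j}+\varepsilon/\delta\big).$$
This is impossible if we choose first $j$ large, then $\delta$ small, and finally $\varepsilon$ small. □

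With this lemma we can prove our main estimate.

**Theorem 2.2.** *Let $u\in M(\omega,\Omega)$, let $\theta$ be nonnegative, nondecreasing, convex and $C^1$, and let $y$ be a stable solution in $B_1\subset\mathbb R^n$. Then the following assertions hold, with $q$, $\alpha>0$, $C$ and $C'$ depending only on $n,\omega,\Omega$.*

(1) *If $n\ge3$, there is $q>n/(n-2)$ such that*
$$\|\theta(y)\|_{L^q(B_{1/2})}\le C\|\theta(y)\|_{L^1(B_{3/4})}\le C'\|y\|_{L^1(B_1)}. \tag{10}$$

(2) *If $n\le4$, then $\|y\|_{C^\alpha(B_{1/2})}\le C\|y\|_{L^1(B_1)}$.*

(3) *If $n\le6$, then $\|\nabla y\|_{L^2(B_{1/2})}\le C\|y\|_{L^1(B_1)}$.*

*Proof.* (1) The hypotheses are invariant under translations and dilations. By a covering argument, it suffices to take $y$ stable in $B_4$ and to prove
$$\|v\|_{L^q(B_{1/4})}\le C\|v\|_{L^1(B_1)}\le C'\|y\|_{L^1(B_4)}.$$
For the second inequality, note that $y_-$ is a subsolution, so that $\sup_{B_2}y_-\le C\|y\|_{L^1(B_4)}$ by (C). Then apply (A) to $y+\sup_{B_2}y_-$.

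For the first inequality, normalize $\Phi$ by $\inf_{B_1}\Phi=1$. We begin by showing that
$$v\le U_0:=C\|v\|_{L^1(B_1)}\,\Phi\qquad\text{in }B_{1/2}. \tag{11}$$
We may assume $v\not\equiv0$ in $B_1$. Let $K>0$ be the maximum of $(1-|x|)^nv/\Phi$ over $\overline B_1$, attained at $x_0$, and put $d:=1-|x_0|$. For a small $\eta>0$ set
$$R:=\eta d/2,\qquad U:=(1-\eta)^{-n}d^{-n}K\Phi .$$
Then $v\le U$ in $B_{2R}(x_0)$, and $(U-v)(x_0)\le n\eta\,U(x_0)$. If $n\eta<\varepsilon$, Lemma 2.1 shows that $U>\delta U(x_0)$ in $B_R(x_0)$. On the other hand, (A) gives $\langle U-v\rangle_{B_R(x_0)}\le C\eta\,U(x_0)$. Fixing $\eta$ small enough, we obtain
$$\langle v\rangle_{B_R(x_0)}\ge\tfrac\delta2U(x_0)\ge\tfrac\delta2d^{-n}K .$$
Thus $K\le C\|v\|_{L^1(B_1)}$, and (11) follows.

Next we improve the power of $\Phi$. Fix any $x_0\in B_{1/4}$ and put $m(r):=\inf_{B_r(x_0)}\Phi$ for $0<r\le R_0:=1/4$. This function is continuous and nonincreasing, and $m(0+)=\Phi(x_0)$. By (A), there is $C_1\ge1$ such that
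$$m(R_0)\le C_1,\qquad m(r/6)\le C_1m(r).$$
Let $\Lambda:=C_1/\delta$. For each $j\ge1$ with $\Lambda^jm(R_0)<\Phi(x_0)$, choose $R_j$ so that $m(R_j)=\Lambda^jm(R_0)$. Since $\Lambda>C_1$, we have $R_{j+1}<R_j/6$. We claim that
$$v\le(1-\varepsilon)^jU_0\qquad\text{in }B_{R_j}(x_0). \tag{12}$$

For $j=0$ this is (11). Assume (12) for some $j$, let $x\in B_{R_{j+1}}(x_0)$, and take $R:=R_j/3$. Then $B_{2R}(x)\subset B_{R_j}(x_0)$ and $B_R(x)\supset B_{R_j/6}(x_0)$. Consequently
$$\inf_{B_R(x)}\Phi\le C_1m(R_j)=\delta\,m(R_{j+1})\le\delta\,\Phi(x).$$
Lemma 2.1, applied at $x$ to $(1-\varepsilon)^jU_0$, gives (12) for $j+1$.

Define $\sigma\in(0,1)$ by $\Lambda^{-\sigma}=1-\varepsilon$. The last index $j$ for which $R_j$ is defined satisfies $\Phi(x_0)\le C_1\Lambda^{j+1}$. Hence (12) yields the pointwise estimate
$$\theta(y)\le C\,\|\theta(y)\|_{L^1(B_1)}\,\Phi^{1-\sigma}\qquad\text{in }B_{1/4}. \tag{13}$$
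Choose $q>n/(n-2)$ with $q(1-\sigma)<n/(n-2)$. By (A), $\|\Phi^{1-\sigma}\|_{L^q(B_1)}\le C$. This proves (1).

(2) For $n=3,4$ we have $q>n/2$. The assertion follows from (10), De Giorgi's estimate [10, Theorems 8.17 and 8.24] and a covering.

(3) For $3\le n\le6$ we have $q>2n/(n+2)$. Let $y_1\in H_0^1(B_{1/2})$ solve $-Ly_1=v$. By Sobolev's inequality and (10), $\|y_1\|_{H^1}\le C\|y\|_{L^1(B_1)}$. Since $L(y-y_1)=0$, (C) and Caccioppoli's inequality bound $y-y_1$ in $H^1(B_{1/8})$ by its norm in $L^1(B_{1/2})$. A covering completes the proof. □

## 3. State constraints and existence of optimal controls for $\mathbf P_\theta$

We return to (1) and to the assumptions of Section 1.

### Bounds for the stable states

We first recall the extremal solution. Fix a control $u$. Replacing $u$ by $\lambda u$ amounts to replacing $\theta$ by $\lambda\theta$. By monotone iteration, the numbers $\lambda>0$ for which a state exists form a nonempty interval with left endpoint $0$. For each of them there is a minimal state $y_\lambda$, which increases with $\lambda$.

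If $B_{2r}\subset D$, then by (A) every state with parameter $\lambda$ satisfies
$$\lambda r^2\,\theta\big(\inf_{B_r}y\big)\le C\inf_{B_r}y. \tag{14}$$
In view of (2), the right endpoint $\lambda^*$ of the interval is finite. For $\lambda<\lambda'<\lambda^*$, the function $y_{\lambda'}-y_\lambda$ is positive, and by convexity it is a supersolution of the equation linearized at $y_\lambda$. So $y_\lambda$ is stable. The *extremal solution* is $y^*:=\lim_{\lambda\uparrow\lambda^*}y_\lambda$.

For $\lambda\ge\lambda^*/2$ in this interval, the controls $\lambda u$ lie in one class $M(\omega',\Omega')$. Therefore the bounds of the next two theorems pass to $y^*$.

**Theorem 3.1.** *Let $\theta\in C^1$ be nondecreasing and convex and satisfy (2), and let $D'\Subset D$ be open. The set of all stable states of all controls in $M(\omega,\Omega)$ is bounded*

(1) *in $L^\infty(D')$, if $n\le4$;*

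(2) *in $H^1(D')$, if $n\le6$;*

(3) *in $L^\infty(D')$, if $n\ge5$ and $\theta(t)\le C_0(1+t)^{(n-2)/(n-4)}$ for some $C_0$.*

*Proof.* Let $B_{2r}\subset D$. By (2) and (14) with $\lambda=1$, the number $\inf_{B_r}y$ is bounded independently of the control and the state. By (A), so is $\langle y\rangle_{B_r}$. Assertions (1) and (2) now follow from Theorem 2.2.

For (3), write $-L(1+y)=c\,(1+y)$, where
$$c=\frac{\theta(y)}{1+y}\le C(C_0)\,\theta(y)^{2/(n-2)}.$$
By (10), $c$ is locally bounded in $L^s$ with $s=q(n-2)/2>n/2$. We conclude by (C). □

For nonlinearities of exponential type the bound extends to the boundary.

**Theorem 3.2.** *Let $n\le4$ and let $D$ be Lipschitz. Let $\theta$ be as in Theorem 3.1, with $C_0^{-1}\theta\le\theta'\le C_0\theta$. There is $a$, depending only on $D,\omega,\Omega,C_0$, such that every stable state of every control in $M(\omega,\Omega)$ satisfies $0\le y\le a$ in $D$.*

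*Proof.* Here constants may depend on $C_0$. The state is continuous on $\overline D$. Let its maximum $M$ be attained at $x_0$, and put $d:=\operatorname{dist}(x_0,\partial D)$. All balls below are centred at $x_0$. If $n\le2$, we argue in the cylinder $D\times\mathbb R^{3-n}$.

Since $v$ and $V$ are comparable, (4) gives $\langle v\rangle_{B_{d/2}}\le Cd^{-2}$. The rescaled form of (10) then gives $\langle V^q\rangle_{B_{d/4}}^{1/q}\le Cd^{-2}$, with $q>n/2$. Applying (C) to $-Lv\le Vv$, we obtain
$$\theta(M)=v(x_0)\le Cd^{-2}.$$

Outside $D$, extend $y$ by zero and $u$ by $\omega I$. Then $-Ly\le\theta(M)$ in the whole space. To see this, test (1) with $\phi\min\{1,y/t\}$, where $\phi\ge0$ is a test function, and let $t\downarrow0$.

Let $\zeta\in H^1_0(B_{4d})$ solve $-L\zeta=\theta(M)$. Then $0\le\zeta\le Cd^2\theta(M)\le C$. The function $z:=M-y+\zeta$ is a nonnegative supersolution in $B_{4d}$, and $z\ge M$ outside $D$. By (A),
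$$M\,\frac{|B_{2d}\setminus D|}{|B_{2d}|}\le Cz(x_0)=C\zeta(x_0)\le C .$$
As $D$ is Lipschitz, the fraction on the left has a positive lower bound depending only on $D$. □

### Existence of optimal controls

We call $\Sigma_{ad}$ *$H$-closed* if the set of matrices $u^{-1}$, $u\in\Sigma_{ad}$, is closed under the $H$-convergence of Murat and Tartar [15]. The whole class $M(\omega,\Omega)$ is sequentially compact for this convergence. Its subsets which are compact in $L^1$, and in particular those compact in $C(\overline D)$ as in [1], are $H$-closed.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $\Sigma_{ad}$ be $H$-closed and contain a control which has a stable state. Then $\mathbf P_\theta$ has an optimal solution.*

*Proof.* Let $(u_k,y_k)$ be a minimizing sequence, with operators $L_k$. By Theorem 3.2, $(y_k)$ is bounded in $L^\infty(D)$, hence in $H_0^1(D)$. Along a subsequence, $u_k^{-1}$ $H$-converges to $u^{-1}$ with $u\in\Sigma_{ad}$, and $y_k\to y$ weakly in $H_0^1$ and almost everywhere. Then $\theta(y_k)\to\theta(y)$ in $L^2$. So $y$ is a state of $u$, and $\mathcal J(y_k)\to\mathcal J(y)$.

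It remains to check that $y$ is stable. Take smooth connected sets $D_k\Subset D$ increasing to $D$, and a point $x_1\in D_1$. Let $\Phi_k$ satisfy (3) for $(u_k,y_k)$. Monotone iteration between the constant $\min_{\overline D_k}\Phi_k$ and $\Phi_k$ gives a positive solution of $-L_k\Psi_k=\theta'(y_k)\Psi_k$ in $D_k$. Normalize it by $\Psi_k(x_1)=1$.

The potentials $\theta'(y_k)$ are uniformly bounded. By the estimates of Harnack, De Giorgi and Caccioppoli, a subsequence of $(\Psi_k)$ converges locally uniformly, and weakly in $H^1_{loc}$, to a positive function $\Psi$. Since $H$-convergence is local and independent of boundary conditions [15], we have $-L\Psi=\theta'(y)\Psi$. □

## 4. Illustrative examples

We now show that the dimensions and exponents found above cannot be improved. For $\gamma>0$ put $\theta_\gamma(t):=(1+\gamma t)^{1+2/\gamma}$, and put $\theta_0(t):=e^{2t}$. Multiplying $y$ and $\lambda$ by constants turns these functions into $(1+t)^p$, with $p=1+2/\gamma$, and $e^t$.

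We need a way to recognize extremal solutions. The criterion of [5] requires symmetry and finite energy, so we replace it by the following one. Its proof uses the concave truncation of [4].

**Lemma 4.1.** *Let $D$ be smooth, with $0\in\overline D$. Let $u^{-1}=I+S$, where $S$ is bounded, skew, and smooth in $\overline D\setminus\{0\}$. Let $\theta=\theta_\gamma$ and $\lambda>0$. Suppose that $y,\Phi\in C^2(\overline D\setminus\{0\})$ satisfy $y\ge0$, $\Phi>0$ and*
$$-Ly=\lambda\theta(y),\qquad -L\Phi\ge\lambda\theta'(y)\Phi\qquad\text{in }D\setminus\{0\}.$$
*Suppose also that $y$ is unbounded, that $y=0$ on $\partial D\setminus\{0\}$, and that $(1+y)/\Phi\to0$ at the origin. Then $\lambda^*=\lambda$, $y^*=y$, and there is no state with parameter $\lambda$.*

*Proof.* Let $0<\mu<\lambda$ and $T(t):=\int_t^\infty ds/\theta(s)$. Define $\chi$ by
$$T(\chi(t))=\frac\mu\lambda T(t)+\Big(1-\frac\mu\lambda\Big)T(0).$$
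Then $\chi$ is bounded, $0\le\chi(t)\le t$, and
$$\chi'=\frac{\mu\,\theta(\chi)}{\lambda\,\theta(t)},\qquad \chi''=\frac{\chi'}{\theta(t)}\Big(\frac\mu\lambda\theta'(\chi)-\theta'(t)\Big)\le0 .$$
Hence $-L\chi(y)\ge\mu\theta(\chi(y))$ away from the origin.

Consider the iterates $z_0=0$, $-Lz_{i+1}=\mu\theta(z_i)$, $z_{i+1}\in H^1_0(D)$. By induction they stay below $\chi(y)$. Indeed, the maximum principle compares $z_{i+1}$ with $\chi(y)+\eta\Phi$, which tends to infinity at the origin, and we then let $\eta\downarrow0$. Thus $y_\mu$ exists and $y_\mu\le y$.

Now let $Z$ be a state with any parameter $\mu>0$, and put $s:=\sup(y-Z)/\Phi$. If $s>0$, it is attained at a point of $D\setminus\{0\}$. There the function $Z-y+s\Phi$ has a zero minimum, so $L(Z-y+s\Phi)\ge0$. At this point we therefore have
$$\lambda\big[\theta(Z)-\theta(y)-\theta'(y)(Z-y)\big]\le(\lambda-\mu)\theta(Z). \tag{15}$$
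The left-hand side is positive by strict convexity. So $\mu\ge\lambda$ would force $Z\ge y$, which is impossible because $Z$ is bounded.

Finally take $Z=y_\mu$ with $\mu\uparrow\lambda$, and suppose that $s\ge s_0>0$ along a sequence. At the contact points $y/\Phi\ge s_0$, so these points stay away from the origin. There $y$ and $Z$ remain bounded, and $y-Z\ge s_0\inf\Phi>0$. This contradicts (15). Hence $y_\mu\to y$. □

In the next construction the drift $b$ has a large outward component, except in a thin equatorial layer where it points inward and restores incompressibility.

**Theorem 4.2.** *Let $n\ge5$ and $0\le\gamma<n-4$. There are a smooth bounded star-shaped domain $D\ni0$ and a bounded skew matrix $S$, smooth away from the origin and homogeneous of degree zero, with the following property. For $u^{-1}=I+S$ and $\theta=\theta_\gamma$, the extremal solution is comparable near the origin to $|x|^{-\gamma}$ if $\gamma>0$, and to $\log(1/|x|)$ if $\gamma=0$.*

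*Proof.* Put $m:=n-2$ and $r:=|x|$. Let $\varphi\in[-\frac\pi2,\frac\pi2]$ be the latitude, defined by $x_n=r\sin\varphi$, and let $e_\varphi$ be the corresponding unit vector. Write
$$\rho(\varphi):=\cos^m\varphi,\qquad \mathcal D\tau:=\rho^{-1}(\rho\tau)'.$$

(i) *The operator.* Let $\tau(\varphi)$ be such that $X:=\tau e_\varphi/r$ is smooth away from the origin. Put $S_{ij}:=(x_iX_j-X_ix_j)/m$. Since $X$ is homogeneous of degree $-1$ and $\operatorname{div}X=r^{-2}\mathcal D\tau$, we find
$$L=\Delta+b\cdot\nabla,\qquad b=\frac1r\Big(\tau e_\varphi-\frac{\mathcal D\tau}{m}\,\frac xr\Big).$$
In particular, for a function $\psi(\varphi)$,
$$r^{2+\beta}L(r^{-\beta}\psi)=\mathcal D(\psi')+\tau\psi'+\frac\beta m(\mathcal D\tau)\psi-\beta(m-\beta)\psi. \tag{16}$$

(ii) *An exact singular solution.* Fix a smooth even function $g_0$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $g_0''(0)<0$. For small $\eta>0$ put
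$$g(\varphi):=g_0(\varphi/\eta),\qquad Y:=g(\varphi)-\log r,\qquad D:=\{r<e^{g(\varphi)}\}.$$
Let $y:=(e^{\gamma Y}-1)/\gamma$, or $y:=Y$ if $\gamma=0$. Then
$$\theta(y)=e^{(\gamma+2)Y},\qquad \theta'(y)=(\gamma+2)e^{2g}r^{-2}.$$
The equation $-Ly=\lambda\theta(y)$ reads $LY+\gamma|\nabla Y|^2=-\lambda e^{2Y}$, that is,
$$\mathcal D(g')+\gamma g'^2+\tau g'+\frac{\mathcal D\tau}{m}=m-\gamma-\lambda e^{2g}.$$
This is equivalent to
$$\Big(\rho e^{mg}\big(g'+\tau/m\big)\Big)'=\rho e^{mg}\big[(m-\gamma)(1+g'^2)-\lambda e^{2g}\big]=:G(\varphi).$$

We solve this equation for the control. Choose $\lambda>0$ so that $\int_0^{\pi/2}G=0$, and define the odd function
$$\tau:=-mg'+\frac{m}{\rho e^{mg}}\int_0^\varphi G. \tag{17}$$
For $\eta\le\varphi<\pi/2$ this becomes
$$\tau=\frac{m(\lambda-m+\gamma)}{\rho}\int_\varphi^{\pi/2}\rho,\qquad \mathcal D\tau=-m(\lambda-m+\gamma). \tag{18}$$
Near each pole, $\tau$ is thus an odd analytic function of the distance to the pole. So $X$ is smooth, as required.

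As $\eta\to0$, the definition of $\lambda$ shows that $\eta\lambda$ has a positive limit. By (17), the functions $z\mapsto\eta\tau(\eta z)$ converge in $C^1([-1,1])$ to
$$\tau_0(z):=-mg_0'(z)+m(m-\gamma)e^{-mg_0(z)}\int_0^ze^{mg_0}g_0'^2 .$$
The function $\tau_0$ is odd and positive on $(0,1]$, and $\tau_0'(0)>0$.

(iii) *Stability.* Since $\gamma<n-4$, we can fix $\beta$ with $\gamma+2<\beta<m$. Put $\kappa:=\beta/m\in(0,1)$. Choose $\nu\in(\kappa,1)$ so close to $\kappa$ that
$$P_0:=(\nu-\kappa)\tau_0'+\nu(1-\nu)\tau_0^2>0\quad\text{on }[-1,1].$$
This is possible because $\tau_0'>0$ near $0$ and $\tau_0\ne0$ elsewhere. With $\psi_0(z):=\exp(-\nu\int_0^z\tau_0)$, choose $N>0$ so large that
$$-\kappa\tau_0'+N\psi_0P_0>0\quad\text{on }[-1,1]. \tag{19}$$
These choices do not depend on $\eta$. Now set
$$\psi(\varphi):=\exp\Big(-\nu\int_0^\varphi\tau\Big),\qquad\Phi:=r^{-\beta}(1+N\psi).$$
The function $\Phi$ is smooth away from the origin. By (16), after dropping a positive term,
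$$r^{2+\beta}\big(-L\Phi-\lambda\theta'(y)\Phi\big)\ge E+N\psi P,$$
where
$$E:=-\kappa\mathcal D\tau-\lambda(\gamma+2)e^{2g},\qquad P:=(\nu-\kappa)\mathcal D\tau+\nu(1-\nu)\tau^2-\lambda(\gamma+2)e^{2g}.$$

We check that $E+N\psi P>0$ for small $\eta$. Below, $c$ and $C$ are positive and independent of $\eta$.

For $|\varphi|\le\eta$, the function $\eta^2(E+N\psi P)$ of the variable $z=\varphi/\eta$ converges uniformly to the left-hand side of (19). It is therefore positive.

For $|\varphi|\ge\eta$, (18) gives
$$E=(\beta-\gamma-2)\lambda-\beta(m-\gamma)\ge c/\eta,\qquad P\ge\nu(1-\nu)\tau^2-C/\eta .$$
If $\eta\le|\varphi|\le1$, then $|\tau|\ge c/\eta$ by (18), and so $P>0$. If $|\varphi|\ge1$, the same bound on $\tau$, together with $\tau\ge0$ on $[\eta,\pi/2]$ and $\int_0^\eta\tau=O(1)$, gives $\psi\le Ce^{-c/\eta}$. Hence $N\psi P\ge-Ce^{-c/\eta}/\eta$, and this is absorbed by $E$.

Since $\beta>\gamma$, we have $(1+y)/\Phi\to0$ at the origin. Lemma 4.1 shows that $y^*=y$. □

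**Example 4.3.** We compare Theorem 4.2 with the results of Sections 2 and 3. In each case the stable states $y_\mu$ increase to $y^*\in L^1(D)$.

(i) Take $\gamma=0$. The extremal solution for $\theta(t)=e^t$ is unbounded at an interior point for every $n\ge5$. So the restriction $n\le4$ is sharp in Theorems 2.2(2), 3.1(1) and 3.2. It is also sharp in Theorem 3.3. Indeed, take
$$\Sigma_{ad}:=\{\mu(I+S)^{-1}:\lambda^*/2\le\mu\le\lambda^*\},\qquad h:=y^*\in L^2(D).$$
The infimum of $\mathcal J$ is zero, and no state attains it because $h$ is unbounded.

(ii) The values $0<\gamma<n-4$ give all powers $p>(n-2)/(n-4)$. So the exponent in Theorem 3.1(3) is sharp. Moreover $\theta(y^*)\notin L^{n/(\gamma+2)}$ near the origin. Letting $\gamma\uparrow n-4$, we see that for $n\ge5$ no exponent $q>n/(n-2)$ in (10) is valid for all $\omega,\Omega$.

(iii) For $n\ge7$ we may take $\gamma=(n-2)/2$, that is, $p=(n+2)/(n-2)$. Then $y^*\notin H^1_{loc}(D)$. So the restriction $n\le6$ is sharp in Theorems 2.2(3) and 3.1(2).

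**Example 4.4.** The last example shows that Theorem 3.1(1) does not extend to the boundary for general $\theta$. Let $n=2$ and $\theta(t)=(1+t)^3$, and use polar coordinates $(r,\varphi)$ in the half-plane $|\varphi|<\pi/2$. The bounded skew matrix with $S_{21}=-S_{12}=\ell\varphi$ gives
$$L=\partial_r^2+\frac{1+\ell}r\,\partial_r+\frac1{r^2}\,\partial_\varphi^2 .$$
Let $\operatorname{cn}$ be the Jacobi elliptic function of modulus $k\in(0,1)$, with quarter period $K(k)$. Put
$$\nu:=2K(k)/\pi,\qquad \ell:=1+(2k^2-1)\nu^2,\qquad w(\varphi):=\sqrt2\,k\nu\operatorname{cn}(\nu\varphi).$$
Then $w''=(\ell-1)w-w^3$, $w>0$ on $(-\frac\pi2,\frac\pi2)$, and $w(\varphi+\pi)=-w(\varphi)$. Hence $\varphi\mapsto w(\varphi)e^{i\varphi}$ is a regular analytic Jordan curve through the origin. It bounds the domain $D:=\{0<r<w(\varphi),\ |\varphi|<\pi/2\}$.

The function $y:=w(\varphi)/r-1$ vanishes on $\partial D\setminus\{0\}$ and solves $-Ly=(1+y)^3$. For $\Phi:=r^{-\ell/2}$ we have
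$$-L\Phi=\frac{\ell^2}{4r^2}\,\Phi,\qquad \theta'(y)=\frac{3w^2}{r^2}\le\frac{6\nu^2}{r^2}.$$
As $k\to1$, we have $\nu\to\infty$ and $\ell/\nu^2\to1$. So for $k$ close to $1$ we have $\ell>2$ and $\ell^2\ge24\nu^2$. By Lemma 4.1, $y$ is the extremal solution. It is unbounded at a boundary point, although by Theorem 3.2 the extremal solution for $e^t$, with the same domain and the same control, is bounded.

In all these examples the skew part is large. It would be interesting to determine how the critical dimension depends on its size.
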